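\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\phis}{\varphi_s}
\newcommand{\phid}{\varphi_d}
\newcommand{\phir}{\varphi_r}
\newcommand{\phie}{\varphi_e}
\newcommand{\phic}{\varphi_c}
\newcommand{\Rring}{\mathscr{A}_N}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dmg}{dmg}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\supp}{supp}

\title{A short proof that integrated information theory 4.0, as formulated in 2023,
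admits complexes with arbitrarily large integrated information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In integrated information theory, a system is a complex when it is more integrated than
every candidate overlapping it, and the structure it then specifies is measured by a number
$\Phi$. Let $\Rring$ be the cycle of $N$ binary units with update
$s_j \mapsto s_j \oplus s_{j+1} \oplus s_{j+2}$, where $N \ge 8$ and $3 \nmid N$. For the
2023 formulation of IIT~4.0, Mayeux proved that $\Rring$ is a complex in every state and
that $\log_2 \Phi = \Omega(N^2)$ at the all-ones state $\one$. That proof is a Lean
development of about $9{,}200$ lines. We prove both theorems from the definitions in a few
pages, for the same values of $N$ and without a computer. The main observation is that the
connections spared by a system partition form a transitive relation, which lets a single
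inequality replace the classification of partitions. The argument also gives the stronger
bound
\[
  \Phi_{\max}(\Rring,\one) \;\ge\; \frac{2^{(N-3)(N+6)/2}-1}{4N}.
\]
\end{abstract}

\section{Introduction}
\label{sec:intro}

Integrated information theory puts two questions to a physical system. The first is
whether the system is a \emph{complex}, that is, whether it withstands partition better
than every other candidate that shares a unit with it. The second is how much causal
structure it specifies, and the answer is the number $\Phi$. The theory attributes
experience only to complexes, so it is on complexes that one wants to know how large $\Phi$
can be.

Zaeemzadeh and Tononi~\cite{zt} bounded $\Phi$ from above, by a quantity doubly exponential
in the number of units. Mayeux~\cite{mayeux} then bounded it from below on an explicit
family, the cycles $\Rring$ of three-input exclusive-or units with $N \ge 8$ and
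$3 \nmid N$. Each of these is a complex in every state, and at the all-ones state the
logarithm of its $\Phi$ grows at least quadratically in $N$. We know of no other proof of
these two theorems.

That proof is machine-checked, and it is long: about $7{,}200$ lines of Lean for the first
theorem and $2{,}000$ for the second. Its central difficulty lies in showing that the
minimum partition of the cycle damages at least four units, a unit being \emph{damaged}
when it loses an input. This is done by classifying the partitions that damage one, two and
three units~\cite[Lemmas~5.1--5.3]{mayeux}. Because of their size, the three case analyses
appear only in the formal development.

We give a proof that needs no such classification. Say that one unit \emph{hears} another
when the partition spares the potential connection from the second to the first. Hearing is
transitive, so it propagates around the cycle until it meets two consecutive damaged units.
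When at most three units are damaged, some unit therefore hears every unit, with at most one
exception. Once a unit hears everything, all the other blocks are of one kind and can be
estimated one at a time, whatever their number or shape. This gives the one inequality we
need, Lemma~\ref{lem:root}. For the second theorem, a single formula, Lemma~\ref{lem:formula},
evaluates every partition of every mechanism at the all-ones state, for causes and effects
alike.

The surrounding plan is Mayeux's. From~\cite{mayeux} we take the damage count, the
threshold four, the use of a three-arc partition as a witness, the argument for proper
subsystems, and the use of arcs as distinctions. The count of relations through a common
unit comes from~\cite{zt}. All of these steps are proved below, so that only definitions are
taken on trust.

\paragraph{Organization.} The definitions are in Section~\ref{sec:prelim} and the theorems
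in Section~\ref{sec:substrate}. Sections~\ref{sec:damage} and~\ref{sec:exclusion} show that
the cycle is a complex, and Sections~\ref{sec:arcs} and~\ref{sec:lower} bound its $\Phi$.
Section~\ref{sec:formal} compares the argument with the formal one.

\paragraph{How to read this paper.} A reader who knows~\cite{mayeux} will find the new
argument in Lemmas~\ref{lem:trans} and~\ref{lem:root} and Proposition~\ref{prop:whole}.
Other readers need nothing beyond Section~\ref{sec:prelim}.

\section{Preliminaries}
\label{sec:prelim}

We use IIT~4.0 as published in 2023~\cite{iit40,marshall}, with the conventions
of~\cite[Section~2]{mayeux}. As there, candidates are subsets of a fixed set of units. A
later revision of the theory~\cite{mayner} gives every deterministic system $\phis = 0$
\cite[Proposition~3]{portillo}, and we make no claim about that revision.

A substrate is a finite set $U$ of binary units with transition probabilities
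$p(y \mid x) = \prod_j p_j(y_j \mid x)$. Logarithms are to base $2$, and $0 \log 0 = 0$.

\paragraph{The common scheme.} Systems and mechanisms are evaluated in the same way. One
has a kernel $q(b \mid a)$ from the states $a$ of a set of input units to the states $b$ of
a set of output units, with one factor per output unit. Let $\bar q(b)$ be its uniform
average over $a$. On the effect side, $a$ is the present state and $b$ varies. On the cause
side, $b$ is the present state and $a$ varies. The \emph{selectivity} is
\[
  \sel = q(b \mid a) \quad\text{(effect)}, \qquad
  \sel = \frac{q(b \mid a)}{\sum_{a'} q(b \mid a')} \quad\text{(cause)}.
\]
A value of the varying state is \emph{specified} if it maximizes the intrinsic information
$\sel \cdot \log\bigl(q(b \mid a)/\bar q(b)\bigr)$.

A partition $\theta$ severs certain pairs consisting of an input and an output. Their
number is $\cN(\theta)$, counted whether or not the output depends on the input. Averaging
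each factor of $q$ uniformly over the inputs severed from it gives a kernel $q^\theta$. At
the specified state one puts
\begin{equation}
\label{eq:phi}
  \varphi(\theta) \;=\; \sel \cdot
  \max\Bigl\{0,\ \log \frac{q(b \mid a)}{q^\theta(b \mid a)}\Bigr\},
\end{equation}
written $\phie(\theta)$ or $\phic(\theta)$ according to the side.

\paragraph{Systems.} For a candidate $S \subseteq U$ in state $s$, the inputs and the
outputs are both $S$. The effect kernel is $p$ with the other units frozen at a background
state $u$. The cause kernel marginalizes the other units~\cite[Eqs.~3--4]{iit40}. We need
it only for $S = U$, where both kernels equal $p$.

A system partition divides $S$ into two or more nonempty blocks, each labelled $\leftarrow$,
$\rightarrow$ or $\leftrightarrow$ (inputs cut, outputs cut, or both). It severs the
connections into each block $B$ from its cut set
\begin{equation}
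\label{eq:cut}
  X(B) \;=\;
  \begin{cases}
    S \setminus B, & B \text{ labelled $\leftarrow$ or $\leftrightarrow$},\\
    \text{the union of the other $\rightarrow$ and $\leftrightarrow$ blocks},
      & B \text{ labelled $\rightarrow$}.
  \end{cases}
\end{equation}
Thus $\cN(\theta) = \sum_B |B|\,|X(B)|$, and $0 < \cN(\theta) \le |S|(|S|-1)$. Put
$\phis(\theta) = \min\{\phic(\theta),\phie(\theta)\}$. Then $\phis(S,s)$ is the value of
$\phis(\theta)$ at a partition minimizing $\phis(\theta)/\cN(\theta)$. Ties go to the larger
value, but our estimates hold for every minimizer. A single unit has $\phis = 0$. The whole
substrate is a \emph{complex} if $\phis(U,s) > \phis(S,s)$ for every nonempty
$S \subsetneq U$.

\paragraph{Mechanisms.} Take the system to be $U$, and let a mechanism $M$ and a purview
$Z$ be nonempty subsets of it. The inputs and outputs are $(I,O) = (M,Z)$ on the effect side
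and $(I,O) = (Z,M)$ on the cause side. The factor of $j \in O$ is $p_j$ averaged uniformly
over the units outside $I$.

A mechanism partition has two or more parts $(M_k,Z_k)$, where $M = \bigsqcup M_k$ and
$Z = \bigsqcup Z_k$. Empty sets are allowed, but $M_k = M$ requires $Z_k = \emptyset$. It
severs the pairs that lie in different parts, so again $\cN(\theta) > 0$. The \emph{value}
of $Z$ is $\varphi(\theta)$ at a partition minimizing $\varphi(\theta)/\cN(\theta)$. The
largest values of purviews on the two sides are $\phic(M)$ and $\phie(M)$, and $\phid(M)$
is the smaller of the two.

\paragraph{Structure.} The mechanism $M$ is a \emph{distinction} if $\phid(M) > 0$ and, on
each side, some maximizing purview has a specified state that is congruent with, that is, a
restriction of, the state specified by the system. A \emph{selector} $\sigma$ picks such a
pair of purviews for each distinction. Their union, as a set of pairs (unit, state), is the
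support $\supp(M)$. A set $\mathbf d$ of two or more distinctions whose supports have a
common element is a \emph{relation}, of value~\cite[Eq.~8]{zt}
\begin{equation}
\label{eq:rel}
  \phir(\mathbf d) \;=\; \Bigl|\bigcap_{M \in \mathbf d} \supp(M)\Bigr| \cdot
  \min_{M \in \mathbf d} \frac{\phid(M)}{|\supp(M)|}.
\end{equation}
The number $\Phi(\sigma)$ is the sum of $\phid$ over the distinctions, of $\phir$ over these
relations, and of nonnegative terms for self-relations. Finally
$\Phi_{\max} = \max_\sigma \Phi(\sigma)$.

\section{The substrate and the results}
\label{sec:substrate}

From here on, $N \ge 8$ and $3 \nmid N$.

\begin{definition}[The cycle $\Rring$ \cite{mayeux}]
The units of $\Rring$ are the residues $j \in \ZN$. The \emph{window} of $j$ is
$W_j = \{j,j+1,j+2\}$, and $W(J) = \bigcup_{j \in J} W_j$. A state $s$ is followed with
certainty by $Fs$, where $(Fs)_j = s_j \oplus s_{j+1} \oplus s_{j+2}$. An \emph{arc} is a
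nonempty set of consecutive units, possibly the whole cycle.
\end{definition}

\begin{lemma}
\label{lem:basic}
The map $F$ is a linear bijection over $\mathbb F_2$ fixing the all-ones state $\one$. In
particular, the parities of the $N$ windows are linearly independent.
\end{lemma}

\begin{proof}
Clearly $F$ is linear and fixes both constant states. If $Fs = 0$, then
$s_j \oplus s_{j+3} = (Fs)_j \oplus (Fs)_{j+1} = 0$ for all $j$. Since $3 \nmid N$, the
state $s$ is constant, so $s = Fs = 0$.
\end{proof}

The first theorem says that the cycle is more integrated than each of its parts, and the
second that the structure it specifies is large. They are Theorems~3.4 and~3.5
of~\cite{mayeux}, the second with better constants.

\begin{theorem}[Exclusion]
\label{thm:exclusion}
Let $N \ge 8$ and $3 \nmid N$. For every state $s$, every background and every nonempty
$S \subsetneq \ZN$,
\[
  \phis(S,s) \;<\; 4 \;\le\; \phis(\Rring,s).
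\]
Hence $\Rring$ is a complex in every state.
\end{theorem}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $N \ge 8$ and $3 \nmid N$. At the state $\one$, for every background and every
selector~$\sigma$,
\[
  \Phi_{\max}(\Rring,\one) \;\ge\; \Phi(\sigma)
  \;\ge\; \frac{2^{(N-3)(N+6)/2}-1}{4N}
  \;\ge\; 2^{\lfloor N^2/8 \rfloor}\cdot\frac{2^{-N}}{2N} - 1 .
\]
\end{theorem}

The rightmost expression is the bound of~\cite{mayeux}.

\section{The damage model}
\label{sec:damage}

We use one property of exclusive-or throughout, and call it the \emph{parity rule}:
averaging $p_j$ over a set of units that meets $W_j$ turns it into the constant $1/2$,
while averaging over units outside $W_j$ does not change it.

Let $\theta$ be a system partition of $S \subseteq \ZN$. For $i,j \in S$, say that $j$
\emph{hears} $i$ if $i$ is not in the cut set of the block of $j$. Then $\cN(\theta)$ counts
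the ordered pairs $(j,i)$ such that $j$ does not hear $i$. Following~\cite{mayeux}, call $j$
\emph{damaged} if it fails to hear some unit of $W_j \cap S$, and let $\dmg(\theta)$ be the
number of damaged units.

\begin{proposition}[Damage]
\label{prop:damage}
In every state and background, $\phis(\theta) \le \dmg(\theta)$. Equality holds when
$S = \ZN$.
\end{proposition}

\begin{proof}
With the background frozen, the present state of $S$ has a single successor $t$. Flipping a
unit flips its own next state, so $\bar q(t) < 1$. Hence $t$ is the only state of positive
intrinsic information, and it has selectivity $1$. By the parity rule, $\theta$ lowers the
factor of each damaged unit from $1$ to $1/2$ and leaves the others unchanged. So
$\phie(\theta) = \dmg(\theta)$ by~\eqref{eq:phi}, which gives the inequality.

If $S = \ZN$, the present state $s$ has a single predecessor by Lemma~\ref{lem:basic}. It is
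the specified cause, with selectivity $1$, and the same computation for the transition
$F^{-1}s \to s$ gives $\phic(\theta) = \dmg(\theta)$.
\end{proof}

\section{Exclusion}
\label{sec:exclusion}

We treat the two inequalities of Theorem~\ref{thm:exclusion} in turn.

\paragraph{The whole cycle: $\phis \ge 4$.} The starting point is a property of system
partitions that holds on any substrate.

\begin{lemma}[Transitivity]
\label{lem:trans}
A unit $j$ hears $i$ if and only if they lie in the same block, or $j$ lies in a
$\rightarrow$ block and $i$ in a $\leftarrow$ block. Consequently hearing is transitive.
\end{lemma}

\begin{proof}
The first statement restates~\eqref{eq:cut}. Let $j$ hear $i$ and $i$ hear $k$. If $i$ and
$j$ share a block, they hear the same units. Otherwise $i$ is in a $\leftarrow$ block, so
$k$ is in that block too, and $j$ hears all of it.
\end{proof}

Call a unit a \emph{root} if it hears every unit. Hearing, damage and $\cN$ are purely
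combinatorial notions, so they make sense on a cycle of any length, and also for a labelled
partition with a single block. The next lemma allows both.

\begin{lemma}[Root inequality]
\label{lem:root}
If $n \ge 7$ and a labelled partition $\theta$ of $\mathbb Z_n$ has a root, then
\[
  \cN(\theta) \;\le\; \frac{n^2}{8}\,\dmg(\theta).
\]
\end{lemma}

\begin{proof}
We show that each block contributes to $\cN(\theta)$ at most $n^2/8$ times its number of
damaged units. The block of the root contributes nothing. Any other block $B$ is heard by
the root, so it is labelled $\leftarrow$. It therefore hears only itself and contributes
$|B|(n-|B|)$.

Split $B$ into maximal arcs. The last unit of each arc reads the unit just beyond the arc,
as does the last but one if there is one, so these units are damaged. Hence if $|B| \ge 2$,
then $B$ has at least two damaged units, and it contributes at most $n^2/4$. If $|B| = 1$,
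then $B$ has one damaged unit, and it contributes $n-1 \le n^2/8$.
\end{proof}

\begin{proposition}
\label{prop:whole}
In every state $s$, $\phis(\Rring,s) \ge 4$.
\end{proposition}

\begin{proof}
Let $\theta$ be a system partition of $\ZN$ that damages at most three units. We claim that
\begin{equation}
\label{eq:small}
  \cN(\theta) \;\le\; \dmg(\theta)\cdot
  \max\Bigl\{\frac{N^2}{8},\ \frac{N^2+6N-7}{12}\Bigr\}.
\end{equation}
There is at most one maximal run of two or more consecutive damaged units. Number the units
$1,\dots,N$ around the cycle so that unit $1$ is undamaged and this run, if it exists, ends
at $N$. If unit $1$ is a root, Lemma~\ref{lem:root} gives~\eqref{eq:small}.

Otherwise, let $i$ be the first unit that $1$ does not hear. As $1$ is undamaged, $i > 3$.
Unit $1$ hears $i-2$ and $i-1$, so by transitivity neither of them hears $i$, and both are
damaged. They belong to the run, which lies within $\{N-2,N-1,N\}$. Hence $i = N$, and the
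damaged units are exactly $N-2$, $N-1$ and $N$.

Delete unit $N$ and close up the cycle, keeping the blocks and labels of the other units.
Unit $1$ is now a root. The units $1,\dots,N-3$ keep their windows, so at most two units are
damaged. By Lemma~\ref{lem:root} with $n = N-1$, at most $(N-1)^2/4$ of the remaining pairs
are severed. The deleted unit forms $2(N-1)$ ordered pairs with the others, so
\[
  \cN(\theta) \;\le\; \frac{(N-1)^2}{4} + 2(N-1) \;=\; 3\cdot\frac{N^2+6N-7}{12}.
\]
This proves~\eqref{eq:small}.

Now put $h = \lceil N/2 \rceil \ge 4$ and consider the partition
\[
  \theta^* \;=\; \bigl\{\,\{1,2\}_{\rightarrow},\ \{3,\dots,h\}_{\leftarrow},\
  \{h+1,\dots,N\}_{\leftrightarrow}\,\bigr\}.
\]
It damages exactly the four units $h-1$, $h$, $N-1$ and $N$, and
\[
  \frac{\cN(\theta^*)}{\dmg(\theta^*)} \;=\; \frac{2h(N-h) + 2(h-2)}{4}
  \;\ge\; \frac{N^2+2N-8}{8}.
\]
The right side exceeds the two terms of the maximum in~\eqref{eq:small} by $(N-4)/4$ and
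$(N^2-6N-10)/24$ respectively, and both are positive for $N \ge 8$. So $\theta$ does not
minimize $\dmg/\cN$. Every minimizer therefore damages at least four units, and
Proposition~\ref{prop:damage} finishes the proof.
\end{proof}

\paragraph{Proper subsystems: $\phis < 4$.} This half is the argument
of~\cite[Lemmas~5.4 and~5.5]{mayeux}. It needs only the inequality in
Proposition~\ref{prop:damage}, and so it covers all states and backgrounds at once.

\begin{proposition}
\label{prop:proper}
In every state $s$ and every background, $\phis(S,s) < 4$ for every nonempty
$S \subsetneq \ZN$.
\end{proposition}

\begin{proof}
We may assume $n = |S| \ge 2$. Number the units so that $S \subseteq \{1,\dots,N-1\}$. Let
$\theta_0$ have the $\lfloor n/2 \rfloor$ largest elements of $S$ as a $\leftarrow$ block
and the rest as a $\rightarrow$ block. Then each unit of $S$ hears all the larger ones. The
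only unit of $S$ that can read a smaller one is $N-1$, so $\dmg(\theta_0) \le 1$. Also
$\cN(\theta_0) = \lfloor n^2/4 \rfloor \ge (n^2-1)/4$. Any minimizing partition $\theta$
therefore satisfies
\[
  \phis(\theta) \;\le\; \cN(\theta)\,\frac{\phis(\theta_0)}{\cN(\theta_0)}
  \;\le\; \frac{4n(n-1)}{n^2-1} \;<\; 4. \qedhere
\]
\end{proof}

Propositions~\ref{prop:whole} and~\ref{prop:proper} prove Theorem~\ref{thm:exclusion}.

\section{The distinctions of the cycle}
\label{sec:arcs}

The system is now the whole cycle in the state $\one$. By Lemma~\ref{lem:basic}, it
specifies $\one$ both as its cause and as its effect.

Fix a mechanism $M$, a purview $Z$ and a side, with inputs $I$ and outputs $O$. Let
\[
  J \;=\; \{\, j \in O : W_j \subseteq I \,\}.
\]
For a mechanism partition $\theta$, call $j \in J$ \emph{damaged} if it is severed from some
unit of $W_j$, and again write $\dmg(\theta)$ for the number of damaged units.

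\begin{lemma}[Causes and effects]
\label{lem:formula}
On either side, the all-ones state of $Z$ is specified, and at every specified state
\[
  \varphi(\theta) \;=\; 2^{|J|-|Z|}\,\dmg(\theta).
\]
\end{lemma}

\begin{proof}
By the parity rule, $q(b \mid a)$ equals $2^{|J|-|O|}$ if
$b_j = a_j \oplus a_{j+1} \oplus a_{j+2}$ for all $j \in J$, and equals $0$ otherwise. These
$|J|$ equations are independent as conditions on $b$, and also as conditions on $a$ by
Lemma~\ref{lem:basic}. Hence $\bar q(b) = 2^{-|O|}$ for every $b$. With the mechanism in its
all-ones state, exactly $2^{|Z|-|J|}$ states of $Z$ solve the equations, and the all-ones
state is among them.

On either side, each solution has selectivity $2^{|J|-|Z|}$ and intrinsic information
$2^{|J|-|Z|}\,|J|$. The other states, which exist only if $J \ne \emptyset$, have intrinsic
information $0$. So the specified states are exactly the solutions. At a solution, $\theta$
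halves the factor of each damaged unit and changes no other factor, and~\eqref{eq:phi} gives
the formula.
\end{proof}

\begin{proposition}[Arcs]
\label{prop:arcs}
At the state $\one$, every arc $M$ of at least three units is a distinction, with
$\phid(M) \ge 1/4$. Each of its maximizing cause purviews contains $W(M)$.
\end{proposition}

\begin{proof}
Suppose that $O$ is an arc and $I = W(O)$, so that $J = O$. Then every mechanism partition
damages some unit. Otherwise each output would lie in the same part as its whole window.
Consecutive windows overlap, so one part would contain all of $M$ and all of $Z$, which is
forbidden. By Lemma~\ref{lem:formula}, the value of $Z$ is thus at least $2^{|O|-|Z|}$.

Apply this twice. On the effect side, take for $Z$ an arc of $|M|-2$ units with $W(Z) = M$,
which gives $\phie(M) \ge 1$. On the cause side, take $Z = W(M)$, which has at most $|M|+2$
units and gives $\phic(M) \ge 1/4$. By Lemma~\ref{lem:formula}, every purview has a
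specified state congruent with $\one$. So $M$ is a distinction.

Finally, suppose that a cause purview $Z$ does not contain $W_j$ for some $j \in M$. Then
$j \notin J$, so the partition with parts $(\{j\},\emptyset)$ and $(M \setminus \{j\},Z)$
damages nothing. Hence $Z$ has value $0$ and is not maximizing.
\end{proof}

\section{The lower bound}
\label{sec:lower}

It remains to count the relations through one unit, as in~\cite{zt}
and~\cite[Lemma~7.1]{mayeux}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal F$ be the family of arcs $M$ with $|M| \ge 3$ and $0 \in W(M)$. It contains
$L+2$ arcs of each length $L$ from $3$ to $N-2$, all $N$ arcs of length $N-1$, and the whole
cycle. Its size is therefore
\[
  K \;=\; 5 + 6 + \dots + N + (N+1) \;=\; \frac{(N-3)(N+6)}{2}.
\]
Fix a selector $\sigma$. By Proposition~\ref{prop:arcs}, each $M \in \mathcal F$ is a
distinction with $\phid(M) \ge 1/4$ whose support contains unit $0$ in state $1$. By
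congruence all units of a support are in state $1$, so a support has at most $N$ elements.

Every nonempty subset of $\mathcal F$ thus contributes at least $1/(4N)$ to $\Phi(\sigma)$:
a singleton as a distinction, and a larger subset as a relation, by~\eqref{eq:rel}. Hence
$\Phi(\sigma) \ge (2^K-1)/(4N)$. The last inequality of the theorem holds because
$K \ge N^2/8$ and $2^{-N}/(2N) \le 1/(4N) \le 1$.
\end{proof}

\begin{remark}[On the constants]
The bound exceeds $10^9$ at $N = 8$, where that of~\cite{mayeux} is negative. At $N = 20$
it exceeds $4 \times 10^{64}$, against about $2.7 \times 10^7$. An improvement of this order
was anticipated in~\cite[Remark~7.2]{mayeux}, which gives the same count $K$ and reports
exact values of $\phid$. Those values rest there on a determination of the purviews that
lies outside the formal proof. The argument above does not need to determine them.
\end{remark}

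\section{Relation to the formal development}
\label{sec:formal}

The main saving is in Section~\ref{sec:exclusion}. Transitivity and the root inequality
take the place of the three classification lemmas of~\cite{mayeux}, and no list of possible
shapes of a partition is drawn up. The resulting estimate~\eqref{eq:small} is still accurate
enough at $N = 8$, so no small cases are left to check. Its second term is the same bound
that~\cite[Lemma~5.3]{mayeux} obtains for three damaged units.

There are two smaller savings. The cause side of a proper subsystem is never evaluated, so
the corank formula of~\cite[Proposition~4.2]{mayeux} is not needed. And
Lemma~\ref{lem:formula} lets one connectivity argument serve for both causes and effects,
in a quantitative form of the window-overlap criterion of~\cite[Remark~6.3]{mayeux}. We do
not treat the converse statement that every distinction is an
arc~\cite[Proposition~6.2]{mayeux}, on which neither theorem depends.

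The present proof is written against the published definitions recalled in
Section~\ref{sec:prelim}. It has not been formalized or checked against the Lean library
used in~\cite{mayeux}.

\end{document}
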